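# Conditioning on count and span: asymptotically exact inference in ACD(1,1) models, uniformly over the stationarity region

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bootstrap schemes for autoregressive conditional duration (ACD) models fix either the number of durations or the time span. We construct confidence intervals that respect both. The setting is the ACD(1,1) or ACD(1) model with a fixed initial value and i.i.d. innovations of unknown continuous law. The coefficients and the innovation law range over compact sets, and the innovations and their logarithms have more than two moments. For any linear combination of the autoregressive coefficients, coverage converges to the nominal level uniformly over the stationarity region and its boundary. This holds on average, and also conditionally on the count up to small relative errors. At every fixed stationary parameter the intervals are asymptotically the usual Gaussian ones. At boundary points with exponential innovations, the associated one-sided tests are locally asymptotically most powerful among tests that are similar given the count. In contrast, near the boundary the conditional coverage of the fixed-count and random-count bootstrap-$t$ intervals can be arbitrarily close to zero.

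## 1. Introduction

The ACD model of Engle and Russell (1998) describes the waiting times $x_1,x_2,\dots$ between trades or other events. The data come from a window $[0,T]$, so the sample size

$$n(T)=\max\{k\ge0:\ x_1+\dots+x_k\le T\}$$

is an outcome of the process being estimated.

Cavaliere, Rahbek and Vilandt (2026), henceforth CRV, observe that this presents the bootstrap with a choice. The *random-count* scheme keeps the span $T$, and the *fixed-count* scheme keeps $n(T)$. They prove that the second is valid at every fixed stationary parameter of the exponential ACD(1) model. Their explanation is conditional: given the scale set by the count, the estimation error is asymptotically Gaussian.

The practical aim is inference that needs no knowledge of how heavy the duration tails are. This is a requirement of uniformity, which pointwise theorems do not settle. To see the difficulty, write the conditional mean recursion as

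$$\psi_{i+1}=\omega+A_i\psi_i,\qquad A_i=\alpha\varepsilon_i+\beta .$$

A stationary solution exists when $\gamma=\mathbb E\log A_i<0$. If $\gamma$ is of order $1/\log T$, the window closes when the random walk $\sum\log A_i$ has risen by about $\log T$. That walk is correlated with the score. The law of the $t$-statistic then depends on the nuisance parameter $\gamma\log T$, whose estimation error does not vanish. A null hypothesis on $\alpha$ or $\alpha+\beta$ does not determine this parameter, because $\gamma$ also depends on the unknown innovation law.

Our main contribution is to eliminate this nuisance parameter. We reweight the Gaussian limit of the fixed-count bootstrap by the likelihood that the span is used up at the observed count. For a fixed initial value, and under the compactness and moment conditions of Assumption 2.1, we prove three results.

1. The resulting intervals have asymptotically exact coverage, uniformly over the stationarity region and its boundary, both on average and given the count in the sense of (4.1). Their length is uniformly of order $n(T)^{-1/2}$. They reduce to the Gaussian intervals whenever $\gamma\log T\to-\infty$ (Theorem 4.1).
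2. At boundary points with exponential innovations, no test with the same conditional property has higher local power (Theorem 4.2).
3. The bootstrap-$t$ intervals from the two existing schemes lack this property whenever the parameter of interest involves $\alpha$ (Theorem 4.3).

Limit theory for ACD estimators at a fixed parameter is due to Cavaliere, Mikosch, Rahbek and Vilandt (2024, 2025, 2026). For covariate effects, Striaukas and Roth (2026) give a conservative interval that needs no condition on the count and is wider by a logarithmic factor. They also justify the usual interval when count and score are asymptotically independent, using a Brownian motion and an independent subordinator. Lemma A.3 below uses the same mechanism. For deterministic sample sizes, Jensen and Rahbek (2004) and Francq and Zakoïan (2012) treat GARCH estimation without stationarity, and our likelihood expansions follow their use of stationary approximations to ratios. The stopped Brownian pair that appears at $\gamma=0$ also arises in a branching model in Lu (2026).

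In autoregressions, uniform validity follows from imposing the null in the bootstrap (Hansen, 1999; Mikusheva, 2007). Chuang and Lai (2000) use a related method after sequential stopping. Our construction follows a different line. Removing a local nuisance parameter by conditioning is the idea of Moreira (2003) and Jansson and Moreira (2006). Conditioning on a stopping time appears in Strickland and Casella (2003), and Fithian, Sun and Taylor (2014) apply the classical Neyman-structure argument after selection. What is new here is a feasible conditional pivot for duration data, and a proof that one procedure works from finite-mean durations up to the stationarity boundary.

Section 2 presents the model and the limit theory that we need. Section 3 constructs the intervals, Section 4 states the main results, and Section 5 concludes. All proofs are in the Appendix.

**Notation.** We write $N=n(T)$ and $L=\log T$. The standard normal distribution function is $\Phi$. Limits are taken as $T\to\infty$.

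## 2. Model and non-bootstrap asymptotics

Consider

$$x_i=\psi_i(\theta)\varepsilon_i,\qquad \psi_i(\theta)=\omega+\alpha x_{i-1}+\beta\psi_{i-1}(\theta),\qquad i\ge1, \tag{2.1}$$

with $\psi_0=0$ and a fixed, known $x_0\ge0$. The $\varepsilon_i$ are i.i.d. with law $F$. Put $\phi=(\alpha,\beta)'$ and $\theta=(\omega,\phi')'$. The parameter of interest is $\vartheta=a'\phi$ for a fixed $a\neq0$, for example $\alpha$ or $\alpha+\beta$. All results also hold for ACD(1), where $\beta=0$ is known and its coordinate is deleted.

**Assumption 2.1.** (i) The optimization set is $\Theta=[\omega_L,\omega_U]\times[\alpha_L,\alpha_U]\times[\beta_L,\beta_U]\subset(0,\infty)^2\times(0,1)$. The true value lies in a compact subset $\Theta_0$ of its interior.

(ii) $F$ belongs to a weakly compact set $\mathcal F$ of continuous distributions on $(0,\infty)$ with unit mean. For some $r>2$, $\sup_{\mathcal F}\mathbb E[\varepsilon^r+|\log\varepsilon|^r]<\infty$.

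With $A=\alpha\varepsilon+\beta$, define

$$\gamma=\mathbb E\log A,\qquad s^2=\mathbb V[\log A],\qquad c_T=\gamma L/s^2 .$$

The stationarity region is $\{\gamma<0\}$. Near its boundary the tail index $\kappa$, which solves $\mathbb EA^\kappa=1$, satisfies $\kappa\sim2|\gamma|/s^2$. Hence $c_T$ is approximately $-\frac12\log T^\kappa$.

The quasi-maximum likelihood estimator $\hat\theta$ minimizes $\sum_{i\le N}\{\log\psi_i(\theta)+x_i/\psi_i(\theta)\}$ over $\Theta$. Let $\hat F$ be the empirical law of the residuals $x_i/\psi_i(\hat\theta)$ divided by their mean, and let $\hat\sigma^2$ be its variance. With $\hat d_i=\partial\log\psi_i(\hat\theta)/\partial\theta$, let $\hat V$ be the $\phi$-block of $(N^{-1}\sum_{i\le N}\hat d_i\hat d_i')^{-1}$. The $t$-statistic is

$$\tau(\vartheta)=\frac{\hat\vartheta-\vartheta}{\mathrm{se}},\qquad \hat\vartheta=a'\hat\phi,\qquad \mathrm{se}^2=\frac{\hat\sigma^2\,a'\hat Va}{N}.$$

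We write $\tau$ for its value at the true $\vartheta$. Statistics may be defined arbitrarily on the asymptotically negligible event that they do not exist.

Let $\hat\gamma$ and $\hat s$ be the values of $\gamma$ and $s$ at $(\hat\theta,\hat F)$. We need three further statistics:

$$\hat\Lambda=\frac{N\hat s^2}{L^2},\qquad \hat X=\frac{N\hat\gamma}{L},\qquad \hat\rho=\mathrm{Corr}_{\hat F}\big(\varepsilon,\log(\hat\alpha\varepsilon+\hat\beta)\big)\frac{a_1\hat\alpha}{(a'\hat Va)^{1/2}}. \tag{2.2}$$

To describe their limits, let $B$ and $W$ be standard Brownian motions with correlation $\rho$, and set

$$X_c(u)=B(u)+cu,\qquad \Lambda_c=\inf\Big\{u:\ X_c(u)-\min_{v\le u}X_c(v)=1\Big\}.$$

**Theorem 2.1 (Limit theory along sequences).** *Under Assumption 2.1, let $(\theta_T,F_T)$ be a convergent sequence in $\Theta_0\times\mathcal F$ with $c_T\to c\in[-\infty,\infty)$.*

*(i) If $c=-\infty$, every subsequence has a further subsequence and constants $m\to\infty$ such that $(N/m,\tau)\to_d(\Lambda,Z)$. Here $0<\Lambda<\infty$, and $Z$ is standard normal and independent of $\Lambda$.*

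*(ii) If $c$ is finite, then $\hat\rho\to_p\rho\in(-1,1)$, with $\rho=0$ if and only if $a_1=0$, and*

$$(\hat\Lambda,\hat X,\tau)\to_d\big(\Lambda_c,\ X_c(\Lambda_c),\ W(\Lambda_c)/\sqrt{\Lambda_c}\big).$$

Part (i) includes sequences that cross $\alpha+\beta=1$. The change of convergence rate at the integrated model is therefore no obstacle to uniformity. The obstacle is the dependence between count and score in part (ii).

## 3. Count-and-span intervals

### 3.1 Construction

Let $f(u,x)$ be the joint density of $(\Lambda_0,B(\Lambda_0))$, with $f=0$ for $x\ge1$. The stopped Brownian motion formula of Taylor (1975) and Lehoczky (1977) states that, for $\ell>0$ and $\delta>0$,

$$\int_0^\infty e^{-\delta^2u/2}f(u,1-\ell)\,du=\frac{\delta}{\sinh\delta}\,e^{-\ell\delta\coth\delta}. \tag{3.1}$$

Thus $f$ is given by one integral:

$$f(u,1-\ell)=\frac1{2\pi}\int_{\mathbb R}e^{-\mathrm ivu}\frac{\delta}{\sinh\delta}\,e^{-\ell\delta\coth\delta}\,dv,\qquad \delta=\sqrt{-2\mathrm iv}.$$

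Here $\delta/\sinh\delta$ is integrable in $v$, and $\mathrm{Re}(\delta\coth\delta)\ge1$ by the partial fraction expansion of $\coth$. Hence $f$ is bounded, and continuous for $x<1$.

On the open set $\mathcal O=\{(u,x,\rho):u>0,\ f(u,x)>0,\ |\rho|<1\}$, define

$$k(w)=f(u,x+\rho\sqrt u\,w)\exp\Big\{\frac{\rho xw}{\sqrt u}-\frac{(1-\rho^2)w^2}{2}\Big\},$$

$$\Pi(t;u,x,\rho)=\frac{\int_{-\infty}^0k(w)e^{-tw}\,dw}{\int_{-\infty}^{\infty}k(w)e^{-tw}\,dw}. \tag{3.2}$$

Since $k$ is positive near zero, $\Pi$ increases strictly from 0 to 1 in $t$. It is jointly continuous by dominated convergence.

Set $\hat\Pi(t)=\Pi(t;\hat\Lambda,\hat X,\hat\rho)$ if $(\hat\Lambda,\hat X,\hat\rho)\in\mathcal O$ and $\hat\Lambda\le L$. Otherwise set $\hat\Pi=\Phi$. The *count-and-span interval* with nominal coverage $1-p$ is

$$\mathrm{CI}=\big[\hat\vartheta-\hat\Pi^{-1}(1-p/2)\,\mathrm{se},\ \ \hat\vartheta-\hat\Pi^{-1}(p/2)\,\mathrm{se}\big]. \tag{3.3}$$

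The model is estimated once, and no resampling is needed. The cutoff $\hat\Lambda\le L$ only prevents the Brownian formula from being used far inside the stationarity region.

### 3.2 Relation to the bootstrap schemes

Both residual bootstraps of CRV generate (2.1) from $(\hat\theta,\hat F)$. One stops after $N$ durations and the other at calendar time $T$. The fixed-count statistic $\tau^*$ is asymptotically standard normal.

Put $q(u,x)=f(u,x)e^{x^2/(2u)}$. As a function of $w$,

$$k(w)e^{-tw}\ \propto\ \Phi'(t+w)\,q(u,x+\rho\sqrt u\,w).$$

So (3.2) is the probability of $\{\tau^*\le t\}$ when a standard normal $\tau^*$ receives the weight $q(u,x+\rho\sqrt u(\tau^*-t))$.

Up to a factor depending only on $u$, $q(u,x)$ measures how likely a path with endpoint $x$ is to exhaust the span exactly at count $u$. Along the line on which $q$ is evaluated, the component of $\hat\gamma$ orthogonal to the $t$-statistic stays fixed. Together with the count, this component is sufficient for $c$ in the limit.

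## 4. Asymptotic theory

### 4.1 Uniform validity

Let $\mathcal G$ be the set of functions $g:\mathbb R\to[-1,1]$ with Lipschitz constant at most one. We call tests $\xi_T\in[0,1]$ *similar given the count* at level $p$ over sets $\mathcal P_T$ if

$$\sup_{(\theta,F)\in\mathcal P_T}\ \sup_{g\in\mathcal G}\ \big|\mathbb E[g(\log(N\vee1))(\xi_T-p)]\big|\to0. \tag{4.1}$$

Taking $g=1$ gives uniform convergence of the rejection probability to $p$. The other functions condition on the count up to small relative errors. They do not condition on its exact integer value.

**Theorem 4.1 (Uniform validity).** *Let Assumption 2.1 hold. Fix $p\in(0,1)$ and $C_0\ge0$, and let $\mathcal P_T=\{(\theta,F)\in\Theta_0\times\mathcal F:\gamma\le C_0/L\}$.*

*(i) The indicators of $\{\hat\Pi(\tau)<p\}$, $\{\hat\Pi(\tau)>1-p\}$ and $\{\vartheta\notin\mathrm{CI}\}$ satisfy (4.1). In particular,*

$$\sup_{\mathcal P_T}\big|\mathbb P(\vartheta\in\mathrm{CI})-(1-p)\big|\to0 .$$

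*(ii) The length of $\mathrm{CI}$ is $O_p(N^{-1/2})$, uniformly over $\mathcal P_T$.*

*(iii) Along every sequence with $\gamma L\to-\infty$, we have $\sup_t|\hat\Pi(t)-\Phi(t)|\to_p0$. The endpoints of $\mathrm{CI}$ then differ from those of the Gaussian interval by $o_p(N^{-1/2})$.*

No lower bound on the tail index is required. By (iii), the uniform guarantee costs nothing to first order at any fixed stationary parameter.

### 4.2 Optimality

Near the boundary, conditioning discards information carried by the count. The next result shows that, in the exponential reference model, every test satisfying (4.1) loses at least as much.

Given $\theta_0$, let $F^{(\eta)}$ have density proportional to $(\alpha_0y+\beta_0)^\eta e^{-b(\eta)y}$, where $b(\eta)$ makes the mean one. Then $F^{(0)}$ is exponential. For ACD(1) this is the gamma family. Let $\mathbb P_{T,h}$ correspond to $\omega=\omega_0$ and $(\phi,\eta)=(\phi_0,0)+(h_\phi,h_\eta)/L$.

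**Theorem 4.2 (Local optimality).** *Let Assumption 2.1 hold. Suppose that $\theta_0$ is interior to $\Theta_0$, that $\gamma(\theta_0,F^{(0)})=0$, and that $F^{(\eta)}\in\mathcal F$ for small $|\eta|$. Put $\vartheta_0=a'\phi_0$. Let $\xi_T$ be any tests that are similar given the count at level $p$ over $\{(\theta,F)\in\Theta_0\times\mathcal F:\vartheta=\vartheta_0,\ \gamma<0\}$. Then, for every $h$ with $a'h_\phi>0$,*

$$\limsup_{T\to\infty}\Big\{\mathbb E_{T,h}\xi_T-\mathbb P_{T,h}\big(\hat\Pi(\tau(\vartheta_0))>1-p\big)\Big\}\le0 .$$

*For $a'h_\phi<0$, the same holds with the rejection region $\hat\Pi(\tau(\vartheta_0))<p$.*

The competing tests may use the entire sample.

### 4.3 Fixing only the count or only the span

**Theorem 4.3.** *Let Assumption 2.1 hold and let $a_1\ne0$. Suppose that $\gamma(\theta_0,F_0)=0$ for some $F_0\in\mathcal F$ and some $\theta_0$ interior to $\Theta_0$. Replace $\alpha_0$ by $\alpha_0-L^{-2}$, which gives a sequence inside the stationarity region.*

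*Let $I$ be the Gaussian interval, the fixed-count bootstrap-$t$ or reverse percentile interval, or the random-count bootstrap-$t$ interval, at any fixed nominal level. Along this sequence, $\lim_T\mathbb P(N\le\delta L^2)>0$ for every $\delta>0$, and*

$$\lim_{\delta\downarrow0}\ \limsup_{T\to\infty}\ \mathbb P(\vartheta\in I\mid N\le\delta L^2)=0 .$$

*Moreover, the Gaussian and fixed-count bootstrap one-sided $p$-values are not asymptotically uniform, even unconditionally.*

For the interval (3.3), the same conditional probability tends to $1-p$ for every $\delta$, by Theorems 2.1 and 4.1. There is no conflict with CRV, whose results hold the parameter fixed.

## 5. Conclusion

Inference for duration data need not choose between the observed count and the observed span. Conditioning on both, and on one nuisance statistic, gives a pivot that is asymptotically exact uniformly over the stationarity region. It agrees with standard inference away from the boundary, and is conditionally optimal at the boundary under exponential innovations.

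The results assume a fixed initial value and do not cover sequences with $\gamma\log T\to+\infty$. Near the boundary, intervals required to be valid only on average may be shorter. The approximation there improves with $\log T$, and its finite-sample accuracy has not been studied here.

# Appendix: Proofs and auxiliary results

## A. Non-bootstrap theory

### A.1 Conventions

Call a sequence $(\theta_T,F_T)$ *admissible* if the following hold.

- $\theta_T\in\Theta$ converges to $\theta_0$, and $F_T$ converges weakly to a continuous law $F_0$ on $(0,\infty)$.
- The $F_T$ have unit mean and satisfy the moment bound of Assumption 2.1 for some $r>2$.
- $\gamma_0=\gamma(\theta_0,F_0)\le0$, $\phi_0$ is interior, and $\omega_0$ is interior if $\gamma_0<0$.

The $F_T$ may be discrete, which will cover the bootstrap. All lemmas in this section concern admissible sequences. Bounds are for large $T$, and constants $C$ do not depend on $T$ or $i$.

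Take i.i.d. uniform variables $U_i$, $i\in\mathbb Z$. Put $\varepsilon_i=F_T^{-1}(U_i)$, $\bar\varepsilon_i=F_0^{-1}(U_i)$ and $\bar A_i=\alpha_0\bar\varepsilon_i+\beta_0$. Then $\varepsilon_i\to\bar\varepsilon_i$ and $\log A_i\to\log\bar A_i$ in mean square. Write

$$\psi_i=\psi_i(\theta_T),\quad z_i=\frac1{\psi_i}\le\frac1{\omega_L},\quad R_i(\theta)=\frac{\psi_i(\theta)}{\psi_i},\quad S_k=\sum_{i\le k}\log A_i,\quad t_k=\sum_{i\le k}x_i .$$

A random index $N$ *has order* $m\to\infty$ if $N/m$ and $m/N$ are $O_p(1)$. Write $y_i\simeq\bar y_i$ if $\bar y_i$ is a fixed function of $(U_i,U_{i-1},\dots)$ and $y_i-\bar y_i\to_p0$ as $\min(T,i)\to\infty$.

If $y_i\simeq\bar y_i$ and the array $y_i$ is uniformly integrable, then $\mathbb E\|y_i-\bar y_i\|\to0$. For any index of order $m$, the ergodic theorem then gives

$$N^{-1}\sum_{i\le N}y_i\to_p\mathbb E\bar y_1. \tag{A.1}$$

This includes random continuous functions on a compact set, with the supremum norm.

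We use the functional central limit theorem (FCLT) for stationary ergodic square-integrable martingale differences (Billingsley, 1999, Section 18). We also use the inequality of Dubins and Savage (1965): for a square-integrable martingale with $M_0=0$, and for $x,y>0$,

$$\mathbb P(M_n\ge x+y\langle M\rangle_n\text{ for some }n)\le(1+xy)^{-1}. \tag{A.2}$$

### A.2 Likelihood lemmas

**Lemma A.1.** *(a) We have $z_i\simeq\bar z_i$, and $R_i\simeq\bar R_i$ in $C^2(\Theta)$. The limits are predictable, $\bar R_i>0$, $\bar R_i(\theta_0)=1$, and*

$$(\bar A_i+\omega_0\bar z_i)\bar R_{i+1}(\theta)=\omega\bar z_i+\alpha\bar\varepsilon_i+\beta\bar R_i(\theta). \tag{A.3}$$

*If $\gamma_0<0$, then $\bar z_i$ is non-degenerate. If $\gamma_0=0$, then $\bar z_i=0$ and $\bar R_i$ is $\alpha$ times a function of $\beta$.*

*(b) There are predictable $H_i\ge1$ with $\mathbb EH_i^{6r}\le C$ that bound $R_i$, $1/R_i$ and the first two derivatives of $R_i$, for all $\theta\in\Theta$ with $\beta$ in a fixed neighborhood of $\beta_0$. Also $z_i\le\partial_\omega R_i\le Cz_i$ and $|\partial_\omega\partial_\phi R_i|\le Cz_i$.*

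*Proof.* (a) Iteration gives

$$\psi_i=\omega_T\sum_{j=0}^{i-2}A_{i-1}\cdots A_{i-j}+\psi_1A_{i-1}\cdots A_1,\qquad \omega_T\le\psi_1\le C. \tag{A.4}$$

Let $1/\bar z_i=\omega_0\sum_{j\ge0}\bar A_{i-1}\cdots\bar A_{i-j}$. If $\gamma_0=0$, this series diverges a.s. by recurrence of the random walk, and truncating (A.4) gives $z_i\simeq0$.

If $\gamma_0<0$, then $\limsup\mathbb EA^q<1$ for some $q\in(0,1)$. The tails of (A.4) are then uniformly small, $\mathbb Ex_i^q\le C$, and $z_i\simeq\bar z_i$. Non-degeneracy follows from $1/\bar z_{i+1}=\omega_0+\bar A_i/\bar z_i$.

Next,

$$R_i(\theta)=\sum_{j=0}^{i-1}\beta^j\Big(\omega z_i+\alpha\frac{x_{i-1-j}}{\psi_i}\Big),\qquad \frac{x_{i-k}}{\psi_i}=\varepsilon_{i-k}\prod_{l=1}^k\frac1{A_{i-l}+\omega_Tz_{i-l}}\quad(k<i).$$

Each term of the sum has a stationary limit. To control its tail, fix $\beta_+\in(\beta_U,1)$. For small $q$, $\mathbb E(\beta_+^kx_{i-k}/\psi_i)^q$ decays geometrically in $k$, uniformly in $T$ and $i$. If $\gamma_0<0$, this follows from $\mathbb Ex_{i-k}^q\le C$. If $\gamma_0=0$, it follows from

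$$\alpha_Tx_{i-k}/\psi_i\le(A_{i-1}\cdots A_{i-k+1})^{-1}\quad\text{and}\quad\limsup\mathbb E(\beta_+/A)^q<1 .$$

This proves convergence in $C^2(\Theta)$. The remaining claims follow by taking limits in the series and in (2.1). For ACD(1) the sum has only one term.

(b) The numbers $p_{ij}=\beta_T^j(\omega_T+\alpha_Tx_{i-1-j})/\psi_i$, $0\le j<i$, sum to one, and

$$R_i(\theta)=\sum_jp_{ij}\Big(\frac\beta{\beta_T}\Big)^j\frac{\omega+\alpha x_{i-1-j}}{\omega_T+\alpha_Tx_{i-1-j}} .$$

The last ratio lies in $[1/C,C]$. For $|\log(\beta/\beta_T)|\le\eta/2$, the required bounds therefore hold with $H_i=C\sum_jp_{ij}e^{\eta j}$, using Jensen's inequality for $1/R_i$.

Since $p_{ij}\le\prod_{l=1}^j(\beta_T/A_{i-l})$, Jensen's inequality also gives

$$\mathbb EH_i^{6r}\le C\sum_je^{6r\eta j}(\mathbb E[\beta_T/A])^j .$$

This is bounded for small $\eta$. For ACD(1), a constant $H_i$ suffices. The last claims follow from $\partial_\omega R_i=z_i\sum_{j<i}\beta^j$. ∎

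Let $\bar d_i$ be the gradient of $\bar R_i$ at $\theta_0$, with the $\omega$-coordinate deleted if $\gamma_0=0$. Put $J=\mathbb E\bar d_i\bar d_i'$.

The variables $\bar\varepsilon_i$, $1$ and, if $\gamma_0<0$, $\bar z_i$ are linearly independent. Differentiating (A.3) therefore shows that $J$ is nonsingular. By (A.3) itself, $\bar R_i(\theta)=1$ a.s. if and only if $\theta\in\Theta^\circ$. Here $\Theta^\circ=\{\theta_0\}$ if $\gamma_0<0$, and $\Theta^\circ=[\omega_L,\omega_U]\times\{\phi_0\}$ if $\gamma_0=0$.

Let $V$ be the $\phi$-block of $J^{-1}$, and $\bar h_i$ the $\phi$-part of $J^{-1}\bar d_i$. If $\gamma_0=0$, the first coordinate of $\bar d_i$ is $1/\alpha_0$, so

$$\mathbb E\bar h_i=(\alpha_0,0)',\qquad (\mathbb E\bar d_i)'\bar h_i=1. \tag{A.5}$$

**Lemma A.2.** *Let the estimators be computed from the first $N$ durations, where $N$ is any index of order $m$. Then*

$$\hat\phi-\phi_T=N^{-1}\sum_{i\le N}(\bar\varepsilon_i-1)\bar h_i+o_p(m^{-1/2}),\qquad \hat V\to_pV. \tag{A.6}$$

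*Moreover, $\hat F\to F_0$ weakly in probability, with convergence of the means of $\varepsilon^{r'}+|\log\varepsilon|^{r'}$ for $2<r'<r$. If $\gamma_0=0$, then $\hat\gamma=S_N/N+o_p(m^{-1/2})$.*

*Proof.* Sums run over $i\le N$ unless stated otherwise. The estimator minimizes

$$\mathcal D(\theta)=\sum\ell_i(\theta),\qquad \ell_i=\log R_i+\varepsilon_i(1/R_i-1),$$

and $\mathcal D(\theta_T)=0$. Put $G_i=(1+\varepsilon_i)H_i^6$, so that $\mathbb EG_i^r\le C$.

*Step 1: consistency.* We have $\ell_i\ge1+\log\varepsilon_i-\varepsilon_i$. The stationary limit of $\ell_i$ has mean $\mathbb E[\log\bar R_i+1/\bar R_i-1]$, which is positive, possibly infinite, off $\Theta^\circ$.

By monotone convergence, each point off $\Theta^\circ$ has a neighborhood $\mathcal B$ and a constant $K$ such that $\mathbb E[K\wedge\inf_{\mathcal B}\bar\ell_i]>0$. Applying (A.1) and compactness gives $\mathrm{dist}(\hat\theta,\Theta^\circ)\to_p0$.

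By Lemma A.1 and (A.1), the average Hessian and the average outer product converge to $J$ at points approaching $\Theta^\circ$, in the coordinates of $\bar d_i$. In those coordinates, Doob's inequality gives

$$-\partial\mathcal D(\theta_T)=\sum(\bar\varepsilon_i-1)\bar d_i+o_p(\sqrt m).$$

If $\gamma_0<0$, a Taylor expansion now proves (A.6). In Steps 2–4, let $\gamma_0=0$.

*Step 2: the regressor for the intercept.* Put $Q_n=\sum_{i\le n}z_i^2\ge1/C$ and $\zeta=Q_N/m$. By (A.1), $\zeta\to_p0$. We claim that

$$\sum z_i=O_p(Q_N). \tag{A.7}$$

Jensen's inequality gives $\mathbb E\bar A^{-1}>1$. Hence there is $\delta>0$ with $\mathbb E(A+\delta)^{-1}\ge1+\delta$. Let $y_i=z_i1\{\omega_Tz_i\le\delta\}$. Then $y_i\ge z_i-Cz_i^2$ and

$$z_{i+1}=\frac{z_i}{A_i+\omega_Tz_i}\ge\frac{y_i}{A_i+\delta}.$$

Summing over $i\le n$ gives $\delta\sum_{i\le n}z_i\le C+CQ_n-M_n$, where

$$M_n=\sum_{i\le n}y_i\{(A_i+\delta)^{-1}-\mathbb E(A+\delta)^{-1}\},\qquad \langle M\rangle_n\le CQ_n .$$

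Applying (A.2) to $-M$ proves (A.7). With $e=1/2-1/r>0$, Hölder's inequality then yields

$$\sum z_iG_i=O_p(m\zeta^{1/2+e}). \tag{A.8}$$

*Step 3: removing the intercept.* Put $b_i=\sum_{j<i}\beta_T^j$. Then $R_i(\omega,\phi_T)=1+(\omega-\omega_T)b_iz_i\in[1/C,C]$. Define

$$M_n(\omega)=\sum_{i\le n}(\varepsilon_i-1)b_iz_i/R_i(\omega,\phi_T).$$

This is a martingale in the Sobolev space $H^1[\omega_L,\omega_U]$, whose norm dominates the supremum norm. Its increments have norm at most $C|\varepsilon_i-1|z_i$. Since $Q_n$ is predictable, stopping and Doob's inequality give

$$\mathbb P\big(\sup_\omega|M_N(\omega)|>x,\ Q_N\le y\big)\le Cy/x^2 .$$

Take $y=m2^{-j}$ and $x=K\sqrt y\,2^{je/2}$, and sum over $j\ge0$. The total is $O(K^{-2})$, so $\sup_\omega|M_N(\omega)|=O_p(\sqrt{Q_N}\,\zeta^{-e/2})$.

Write $\Delta=\hat\omega-\omega_T$, $u=|\Delta|\sqrt{Q_N}$ and $v=\sqrt m\,|\hat\phi-\phi_T|$. We have

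$$\mathcal D(\hat\omega,\phi_T)=\sum(\log R_i+1/R_i-1)-\Delta M_N(\hat\omega)\ge u^2/C-O_p(\zeta^{-e/2})\,u .$$

Since $|\partial_\omega\partial_\phi\ell_i|\le Cz_iG_i$, (A.8) gives

$$|\partial_\phi\mathcal D(\hat\omega,\phi_T)-\partial_\phi\mathcal D(\theta_T)|\le C|\Delta|\sum z_iG_i=\sqrt m\,u\,O_p(\zeta^e). \tag{A.9}$$

Expanding in $\phi$, we obtain, with probability tending to one,

$$0\ge\mathcal D(\hat\theta)\ge C^{-1}\{u^2+(N/m)v^2\}-O_p(\zeta^{-e/2})u-O_p(1)v-O_p(\zeta^e)uv .$$

Hence $u+v=O_p(\zeta^{-e/2})$, and the bound in (A.9) is $o_p(\sqrt m)$. The first-order condition for $\phi$ now gives the expansion in (A.6).

*Step 4: the variance estimator.* Let $\hat J=\sum\hat d_i\hat d_i'$. By Hölder's inequality and (A.7),

$$|\hat J_{\omega\phi}|\le C\sum z_iH_i^3=O_p(m\zeta^{3/4}).$$

Also $\hat J_{\omega\omega}\ge\sum z_i^2H_i^{-2}$, and

$$Q_N\le\Big(\sum z_i^2H_i^{-2}\Big)^{3/4}\Big(\sum z_i^2H_i^6\Big)^{1/4}.$$

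Thus $1/\hat J_{\omega\omega}=O_p(m^{-1}\zeta^{-4/3})$, and $|\hat J_{\omega\phi}|^2/\hat J_{\omega\omega}=O_p(m\zeta^{1/6})=o_p(m)$. The partitioned inverse formula gives $\hat V\to_pV$.

*Step 5: residuals.* The residuals are $\varepsilon_i/R_i(\hat\theta)$. By (A.1) and Lemma A.1(b), their mean $\hat\mu$ tends to one and the claims about $\hat F$ hold.

Let $\gamma_0=0$. Replacing $\hat\omega$ by $\omega_T$ in $\hat\mu$ or $\hat\gamma$ costs at most $C|\Delta|N^{-1}\sum z_iG_i=o_p(m^{-1/2})$. An expansion in $\phi$, together with (A.5) and (A.6), gives

$$\hat\mu-1=N^{-1}\sum(\varepsilon_i-1)-(\mathbb E\bar d_i)'(\hat\phi-\phi_T)+o_p(m^{-1/2})=o_p(m^{-1/2}).$$

It remains to expand $N^{-1}\sum\log\{\alpha\varepsilon_i/R_i(\omega_T,\phi)+\beta\}$ around $\phi_T$, where it equals $S_N/N$. Its gradient at intermediate points converges to

$$\mathbb E[(\bar\varepsilon,1)'/\bar A]-\mathbb E[\alpha_0\bar\varepsilon/\bar A]\,\mathbb E\bar d_i=0. \tag{A.10}$$

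The equality follows by taking expectations in $\bar d_{i+1}=\{(\bar\varepsilon_i,1)'+\beta_0\bar d_i\}/\bar A_i$, which is the derivative of (A.3). ∎

Let $\sigma^2=\mathbb V[\bar\varepsilon]$, and define

$$w_i=\frac{(\bar\varepsilon_i-1)\,a'\bar h_i}{\sigma(a'Va)^{1/2}},\qquad W_T(u)=m^{-1/2}\sum_{i\le mu}w_i .$$

The FCLT gives $W_T\to_dW$. For an index of order $m$, Lemma A.2 gives

$$\tau=W_T(N/m)/\sqrt{N/m}+o_p(1). \tag{A.11}$$

### A.3 Renewal lemmas

From now on $N=n(T)$.

**Lemma A.3.** *If $c_T\to-\infty$, every subsequence has a further subsequence and constants $m\to\infty$ such that $(W_T,N/m)\to_d(W,\Lambda)$, with $\Lambda\in(0,\infty)$ independent of $W$.*

*Proof.* *Step 1: independent blocks.* Put $g=-\gamma_T$ and $P=\sum_{j\ge0}e^{S_j}$. By (A.2), $\sup_j(S_j+gj/2)=O_p(1/g)$. Therefore $\log P=O_p(1/g)=o_p(L)$.

Let $Y_i=\sum_{l\ge i}\varepsilon_lA_i\cdots A_{l-1}$. Both $\psi_i$ and $Y_i$ are stochastically smaller than $CP$. Hence

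$$e_T:=\sup_i\mathbb E[1\wedge(\psi_iY_i/T)]\to0 .$$

A superscript $\circ$ denotes the recursion started from $\psi_1^\circ=\omega_T$. The sequence $\mathbb E[1\wedge(t_k^\circ/T)]$ increases to one in steps of size at most $e_T$. Let $b$ be the first $k$ at which it reaches $\sqrt{e_T}$, and let $\pi_T$ be its value there. Then

$$b\to\infty,\qquad \pi_T\to0,\qquad e_T/\pi_T\to0 .$$

Set $m=b/\pi_T$ and divide the indices into blocks of length $b$. Let $TD_j$ be the sum of the durations in block $j$ when the recursion is restarted from $\omega_T$ at the block's first index $i$. The $D_j$ are i.i.d. By linearity, restarting reduces the block sum by at most $\psi_iY_i$. Since $e_T/\pi_T\to0$,

$$t_{b\lfloor u/\pi_T\rfloor}/T=\sum_{j\le u/\pi_T}D_j+o_p(1)\qquad\text{for each }u. \tag{A.12}$$

Let $\tilde w_i$ be the conditional expectation of $w_i$ given the $U_l$, $l\le i$, in the same block. These are martingale differences, and $\mathbb E(\tilde w_i-w_i)^2\to0$ as the position of $i$ in its block increases. By Doob's inequality we may replace $w_i$ by $\tilde w_i$ in $W_T$.

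Let $E_j$ be the sum of $\tilde w_i/\sqrt m$ over block $j$. The pairs $(E_j,D_j)$ are i.i.d. Convergence to a continuous Brownian limit implies, for $\delta>0$ and real $y$,

$$\mathbb P(|E_1|>\delta)=o(\pi_T),\qquad \pi_T^{-1}\mathbb E[1-e^{\mathrm iyE_1}]\to y^2/2 .$$

*Step 2: the joint limit.* Along a subsequence, the probability measures $\pi_T^{-1}(1\wedge x)\,\mathbb P(D_1\in dx)$ converge on $[0,\infty]$ to some $\nu$. For $\lambda>0$,

$$\pi_T^{-1}\mathbb E[1-e^{-\lambda D_1}]\to\Psi(\lambda)=\int\frac{1-e^{-\lambda x}}{1\wedge x}\,\nu(dx)>0 .$$

This is the Laplace exponent of a subordinator $\Gamma$ with drift $\nu\{0\}$, which jumps to infinity at rate $\nu\{\infty\}$. For every $\delta>0$,

$$\mathbb E|(1-e^{\mathrm iyE_1})(1-e^{-\lambda D_1})|\le C\delta\pi_T+2\mathbb P(|E_1|>\delta).$$

Thus $\pi_T^{-1}\mathbb E[1-e^{\mathrm iyE_1-\lambda D_1}]\to y^2/2+\Psi(\lambda)$. By independence of the blocks, $W_T$ and (A.12) converge jointly to $W$ and $\Gamma(u)$, and these limits are independent.

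*Step 3: $\nu$ has no atom in $(0,\infty)$.* Fix $y>0$ and $0<\delta<y/16$. Let $n$ be the first index with $t_n^\circ>yT/2$. Then $\mathbb P(n\le b)\le C\pi_T$, where constants may now depend on $y$.

On $\{n\le b\}$, the block sum $TD_1$ differs from $t_n^\circ+\psi_{n+1}^\circ Y_{n+1}$ by two terms.

- The first is the contribution of intercepts added after index $n+1$. Given the past, it is stochastically smaller than $TD_1$.
- The second is the part of $\psi_{n+1}^\circ Y_{n+1}$ beyond the block. It is at most $\psi_{b+1}Y_{b+1}$.

Outside an event of probability $O((\pi_T^2+e_T)/\delta)=o(\pi_T)$, the inequality $|D_1-y|<\delta$ therefore implies $n\le b$ and

$$|t_n^\circ+\psi_{n+1}^\circ Y_{n+1}-yT|\le2\delta T. \tag{A.13}$$

Condition on the past up to $n$ and on $Y_{n+2}$. Then $\psi_{n+1}^\circ Y_{n+1}$ is affine in $\varepsilon_{n+1}$, with slope $\chi=\psi_{n+1}^\circ(1+\alpha_TY_{n+2})$. It is at most $\chi(\varepsilon_{n+1}+\beta_T/\alpha_T)$.

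Suppose that (A.13) holds and $\varepsilon_{n+1}\le K$, where $K\ge1$. If $t_n^\circ\le3yT/4$, then $\chi(K+\beta_T/\alpha_T)\ge yT/8$. Otherwise $\chi\ge\alpha_Tx_n^\circ\ge\alpha_TyT/4$. In both cases $\chi\ge T/(CK)$, so (A.13) confines $\varepsilon_{n+1}$ to an interval of length $CK\delta$. Since $F_T\to F_0$ uniformly,

$$\nu\{y\}\le C\Big(K^{-1}+\sup_x\{F_0(x+CK\delta)-F_0(x)\}\Big).$$

Letting $\delta\to0$ and then $K\to\infty$ gives $\nu\{y\}=0$.

*Step 4: inversion.* If $\Gamma$ has no drift and finitely many jumps on bounded intervals, Step 3 gives $\mathbb P(\Gamma(u)=1)=0$ for all $u$. Otherwise $\Gamma$ increases strictly while finite, and this probability vanishes for all but countably many $u$.

Since $\{N<k\}=\{t_k>T\}$, the lemma follows with $\Lambda=\inf\{u:\Gamma(u)>1\}$. This time is positive by right-continuity, and finite because $\Psi>0$. ∎

**Lemma A.4.** *Let $\gamma_0=0$, $m=L^2/s_T^2$ and $B_T(u)=(S_{\lfloor mu\rfloor}-\lfloor mu\rfloor\gamma_T)/L$.*

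*(a) If $c_T\to c\in\mathbb R$, then $(B_T,W_T,N/m)\to_d(B,W,\Lambda_c)$, with $\rho=\mathbb E[w_i\log\bar A_i]/s_0$.*

*(b) If $c_T\to-\infty$, then $N/m\to_p\infty$ and $\mathbb P(N/m\le e^{3|c_T|})\to1$.*

*Proof.* Let $S_k^\uparrow=\max_{0\le j\le l\le k}(S_l-S_j)$. Combine (A.4) with $\alpha_Tx_l\le\psi_{l+1}\le C+\alpha_Tt_l$ to obtain

$$C^{-1}e^{S_k^\uparrow}-C\le t_k\le Ck^2e^{S_k^\uparrow}. \tag{A.14}$$

The FCLT and Doob's inequality give $(B_T,W_T)\to_d(B,W)$.

(a) Jointly with this convergence, $S_{\lfloor mu\rfloor}^\uparrow/L$ tends to the largest rise of $X_c$ on $[0,u]$. That rise is below one for $u<\Lambda_c$. By the strong Markov property, it is above one for $u>\Lambda_c$. Since $\log m=o(L)$, (A.14) proves the claim.

(b) For each fixed $K$, eventually $c_T\le-K$. Then $S_{\lfloor mu\rfloor}^\uparrow/L$ is bounded by a variable that converges to the largest rise of $X_{-K}$ on $[0,u]$. This rise tends to zero as $K\to\infty$. Hence $N/m\to_p\infty$.

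For the upper bound, put $g=-\gamma_T$, $\lambda=2g/s_T^2\to0$ and $k=\lceil1.1L/g\rceil=o(m)$. By the moment bound, the second derivative of $q\mapsto\log\mathbb EA^q$ tends to $s_0^2$ uniformly on $[0,\lambda]$. Therefore $\log\mathbb EA^\lambda=o(g^2)$.

Under the law tilted by $A^\lambda/\mathbb EA^\lambda$, the increments of $S$ have mean $g(1+o(1))$ and bounded variance. Thus $S_k/L\to1.1$ in probability under that law. Changing measure gives

$$\mathbb P(S_k\ge1.05L)\ge(1-o(1))(\mathbb EA^\lambda)^ke^{-1.15\lambda L}\ge e^{-2.4|c_T|}.$$

The first $me^{3|c_T|}$ indices contain at least $e^{3|c_T|}$ disjoint blocks of length $k$. With probability tending to one, the walk rises by $1.05L$ in one of them. Now use the lower bound in (A.14). ∎

### A.4 Proof of Theorem 2.1

Part (i) follows from Lemma A.3 and (A.11).

In part (ii), $\gamma_0=0$. Lemmas A.2 and A.4(a) give $\hat\Lambda=N/m+o_p(1)$ and $\hat X=S_N/L+o_p(1)$. Together with (A.11), these prove the joint convergence. By (A.5),

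$$\rho=\mathrm{Corr}(\bar\varepsilon,\log\bar A)\,\frac{a_1\alpha_0}{(a'Va)^{1/2}},$$

which is the limit of $\hat\rho$. The correlation lies in $(0,1)$, because the logarithm is increasing and strictly concave and $F_0$ is continuous. Finally, $|a_1\alpha_0|=|\mathbb E\,a'\bar h_i|\le(a'Va)^{1/2}$. ∎

## B. Count-and-span theory

### B.1 Properties of $\Pi$

**Lemma B.1.** *Let $c\in\mathbb R$, $|\rho|<1$ and $Y=W(\Lambda_c)/\sqrt{\Lambda_c}$. Then $\Pi(Y;\Lambda_c,X_c(\Lambda_c),\rho)$ is the conditional distribution function of $Y$, evaluated at $Y$, given the pair*

$$\big(\Lambda_c,\ X_c(\Lambda_c)-\rho W(\Lambda_c)\big).$$

*It is uniform on $(0,1)$ and independent of this pair.*

*Proof.* The process $W-\rho B$ is independent of $B$. By Girsanov's theorem, the density of $(\Lambda_c,X_c(\Lambda_c),Y)$ at $(u,x,y)$ is proportional to

$$f(u,x)\exp\Big\{cx-\frac{c^2u}2-\frac{(y-\rho x/\sqrt u+\rho c\sqrt u)^2}{2(1-\rho^2)}\Big\}.$$

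Fixing the conditioning pair restricts $(x,y)$ to the line $(x+\rho\sqrt u\,w,\ y+w)$, $w\in\mathbb R$. Along this line the exponent changes by

$$c\rho\sqrt u\,w-\Big(y-\frac{\rho x}{\sqrt u}+\rho c\sqrt u\Big)w-\frac{(1-\rho^2)w^2}2 .$$

The terms in $c$ cancel. The conditional density of $Y$ at $y+w$ is therefore proportional to $k(w)e^{-yw}$. The probability integral transform completes the proof. ∎

**Lemma B.2.** *Suppose that $u\to\infty$, $g=-x/u\to\infty$, $g^2e^{-2g}\sqrt u\to0$ and $\rho\to\rho_0\in(-1,1)$. Then $\sup_t|\Pi(t;u,x,\rho)-\Phi(t)|\to0$.*

*Proof.* Write $\chi(\delta)=\delta\coth\delta$, and define the probability density $p_\ell$ by

$$e^{-g^2u/2}f(u,1-\ell)=\frac g{\sinh g}\,e^{-\ell\chi(g)}p_\ell(u).$$

With $\ell_w=1+gu-\rho\sqrt u\,w$, we have

$$k(w)\ \propto\ p_{\ell_w}(u)\,1\{\ell_w>0\}\exp\Big\{(\chi(g)-g)\rho\sqrt u\,w-\frac{(1-\rho^2)w^2}2\Big\}. \tag{B.1}$$

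By assumption, $(\chi(g)-g)\sqrt u\to0$. Fourier inversion of (3.1) gives

$$\frac{\sqrt u}g\,p_\ell(u)=\frac1{2\pi}\int\frac{\delta\sinh g}{g\sinh\delta}\exp\big\{-\ell(\chi(\delta)-\chi(g))-\mathrm ig\sqrt u\,v\big\}\,dv, \tag{B.2}$$

where $\delta=g\sqrt{1-2\mathrm iy}$ and $y=v/(g\sqrt u)$.

Put $j(y)=\min(y^2,|y|^{1/2})$. Then $\mathrm{Re}\,\delta-g\ge gj(y)/C$. The first factor in the integrand is therefore at most $C(1+|y|)^{1/2}e^{-j(y)/C}$ in modulus.

The function $y\mapsto\chi(\delta)-\delta=2\delta/(e^{2\delta}-1)$ has $l$th derivative $O(g^{l+1}e^{-2g})$, uniformly in real $y$, for $l=0,1,2$. Its real part is even. Hence, for large $g$,

$$\mathrm{Re}\{\chi(\delta)-\chi(g)\}\ge gj(y)/C,$$

and, for $|y|\le1$,

$$\chi(\delta)-\chi(g)=g\{-\mathrm iy+y^2/2+O(|y|^3)\}+O(g^2e^{-2g}|y|).$$

For fixed $v$ and $w$, the integrand of (B.2) at $\ell=\ell_w$ thus converges to $e^{-\mathrm i\rho_0wv-v^2/2}$. Whenever $\ell\ge gu/2$, its modulus is at most $Ce^{-j(v)/C}$. Dominated convergence gives

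$$(\sqrt u/g)\,p_{\ell_w}(u)\to\Phi'(\rho_0w).$$

The same bound shows that (B.2) is at most $C$ when $\ell_w\ge gu/2$. If $0<\ell_w<gu/2$, then $|w|\ge g\sqrt u/2$. In that case, integrating the first factor alone bounds (B.2) by $Cg\sqrt u\le2C|w|$.

After multiplication by $\sqrt u/g$, the right side of (B.1) therefore converges to $\Phi'(w)$. It is dominated by $C(1+|w|)e^{|w|-w^2/C}$. So (3.2) converges to $\Phi(t)$ for each $t$, and uniformity follows from monotonicity. ∎

### B.2 Proof of Theorem 4.1

By compactness, it suffices to consider sequences $(\theta_T,F_T)\in\mathcal P_T$ that converge, with $c_T\to c\in[-\infty,\infty)$. We show that, along further subsequences and for suitable $m$,

$$\big(\log(N/m),\ \hat\Pi(\tau)\big)\to_d(\log\Lambda,\ U), \tag{B.3}$$

where $U$ is uniform and independent of $\Lambda\in(0,\infty)$.

*Case 1: $c$ is finite.* The limit of $(\hat\Lambda,\hat X,\hat\rho)$ lies in $\mathcal O$ a.s., and $\mathbb P(\hat\Lambda>L)\to0$. Theorem 2.1(ii), continuity of $\Pi$ and Lemma B.1 give (B.3). The quantiles of $\Pi$ are continuous on $\mathcal O$, so those of $\hat\Pi$ are $O_p(1)$.

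*Case 2: $\gamma_0<0$.* For some $q\in(0,1)$ we have $\mathbb Et_k^q\le Ck$. Hence $\mathbb P(N\le L^4)\le CL^4T^{-q}\to0$. Since $\hat s\to_ps_0$, we have $\hat\Pi=\Phi$ with probability tending to one. Theorem 2.1(i) gives (B.3).

*Case 3: $\gamma_0=0$ and $c=-\infty$.* Lemmas A.2 and A.3 give $\hat s\to_ps_0$ and $\hat\gamma-\gamma_T=O_p(N^{-1/2})$. As in Section A.4, $\hat\rho$ has a limit in $(-1,1)$. By Lemma A.4(b),

$$\hat\Lambda\to_p\infty,\qquad \mathbb P(\hat\Lambda\le2e^{3|c_T|})\to1,\qquad \hat g:=-\hat X/\hat\Lambda=|c_T|(1+o_p(1)).$$

Consequently $\hat g^2e^{-2\hat g}\hat\Lambda^{1/2}\to_p0$. Lemma B.2 gives $\sup_t|\hat\Pi(t)-\Phi(t)|\to_p0$, whether or not the cutoff applies. Theorem 2.1(i) again gives (B.3).

The class $\mathcal G$ is invariant under translations, and weak convergence is uniform over bounded Lipschitz functions. Thus (B.3) proves (i). In all three cases the quantiles of $\hat\Pi$ and $\sqrt N\,\mathrm{se}$ are $O_p(1)$, which proves (ii). Cases 2 and 3 prove (iii). ∎

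### B.3 Proof of Theorem 4.2

Put $m=L^2/s_0^2$, and rescale $h$ so that the perturbation is $h/\sqrt m$. We work under $h=0$. The data are a function of $x_1,\dots,x_{N+1}$, and $N+1$ is a stopping time. With $p_\eta$ the density of $F^{(\eta)}$, the log-likelihood ratio of this stopped sequence is

$$\sum_{i\le N+1}\big\{\log p_\eta(\varepsilon_i/R_i(\theta))-\log R_i(\theta)-\log p_0(\varepsilon_i)\big\}.$$

*Step 1: the limit experiment.* The stationary limit of the score is

$$\varsigma_i=\big((\varepsilon_i-1)\bar d_i',\ \ \log A_i-\mathrm{Cov}(\varepsilon,\log A)(\varepsilon_i-1)\big)' .$$

Its covariance matrix is nonsingular. The second derivatives of the summands are locally bounded by $CG_i$. By (A.1) and the information equality, their averages converge to $-\mathbb E\varsigma_i\varsigma_i'$.

Both $w_i$ and $\log A_i$ are linear combinations of $\varsigma_i$, since the first coordinate of $\bar d_i$ is constant. Complete $w_i$ to an orthonormal basis $(w_i,w_i^\perp)$ of the span of the scores. Choose the first coordinate of $w_i^\perp$ to be $(\log A_i/s_0-\rho w_i)/\sqrt{1-\rho^2}$.

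Write $h'\varsigma_i=\mu w_i+\nu'w_i^\perp$. Then $\mu=a'h_\phi/(a'Va)^{1/2}$. By the FCLT and the proof of Lemma A.4(a), the likelihood ratio converges, jointly with the statistics of Theorem 2.1(ii), to

$$\mathcal L_{\mu,\nu}=\exp\big\{\mu W(\Lambda_0)+\nu'W^\perp(\Lambda_0)-\tfrac12(\mu^2+|\nu|^2)\Lambda_0\big\}.$$

This limit has mean one, because the stopping time is finite under every drift. The likelihood ratios are therefore uniformly integrable.

For exponential innovations, integration by parts gives $\mathrm{Cov}(\varepsilon,\log A)=\mathbb E[\alpha_0\varepsilon/A]$. Together with (A.10), this shows that the gradient of $\gamma$ in $(\phi,\eta)$ is $\mathbb E[\varsigma_i\log A_i]$. Hence

$$c_T\to\rho\mu+\sqrt{1-\rho^2}\,\nu_1 .$$

In particular, sequences with $\mu=0$ and $\nu_1<0$ satisfy the null hypothesis and eventually have $\gamma<0$.

*Step 2: Neyman structure.* Take a subsequence that attains the upper limit in the theorem, and along which $\xi_T$ converges to some $\xi$ jointly with the statistics above. Then $\mathbb E_{T,h}\xi_T\to\mathbb E[\xi\mathcal L_{\mu,\nu}]$. Condition (4.1) implies

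$$\mathbb E\big[(\xi-p)\,e^{\nu'W^\perp(\Lambda_0)}\mid\Lambda_0\big]=0\quad\text{a.s.}$$

for every rational $\nu$ with $\nu_1<0$. A Laplace transform is determined by its values on an open set, so

$$\mathbb E[\xi\mid\Lambda_0,W^\perp(\Lambda_0)]=p .$$

Given this pair, $\mathcal L_{\mu,\nu}$ is increasing in $W(\Lambda_0)$ when $\mu>0$. By the Neyman–Pearson lemma, power is maximized by rejecting when $W(\Lambda_0)$ exceeds its conditional $(1-p)$-quantile.

The first coordinate of $W^\perp$ is proportional to $B-\rho W$, and any other coordinate is independent of $(B,W)$. By Lemma B.1, the optimal test therefore rejects when $\Pi(Y;\Lambda_0,B(\Lambda_0),\rho)>1-p$. This is the limit of our test. The case $\mu<0$ is symmetric. ∎

### B.4 Proof of Theorem 4.3

Along the stated sequence $c_T\to0$, so Theorem 2.1(ii) applies with $c=0$ and $\rho\ne0$. The limit of $\tau$ is

$$Y=\rho B(\Lambda_0)/\sqrt{\Lambda_0}+\sqrt{1-\rho^2}\,Z,$$

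where $Z$ is standard normal and independent of $B$.

*Step 1: the bootstrap laws.* By Lemma A.2, every subsequence has a further one along which, almost surely, $N\to\infty$, $\hat\phi\to\phi_0$, and $\hat F\to F_0$ with bounded moments of some order $r'>2$. For each such realization, $(\hat\theta,\hat F)$ is admissible along any subsequence on which $\hat\omega$ converges. The limit laws below do not depend on the limit of $\hat\omega$.

For the fixed-count scheme, apply Lemma A.2 with a deterministic index. The bootstrap law of $\tau^*$ converges to $\Phi$ in probability. Both fixed-count intervals agree with the Gaussian interval up to $o_p(N^{-1/2})$.

For the random-count scheme, let $\mathsf G_c$ be the distribution function of $W(\Lambda_c)/\sqrt{\Lambda_c}$. It is continuous in $c$, by the density in the proof of Lemma B.1. The bootstrap value of $c_T$ is $\hat c=\hat X/\hat\Lambda=O_p(1)$. Lemma A.4(a) and (A.11) show that the uniform distance between the bootstrap law and $\mathsf G_{\hat c}$ is $o_p(1)$.

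As $c\to+\infty$, Brownian scaling gives $c\Lambda_c\to_p1$, and hence $\mathsf G_c\to\Phi$. There are thus constants $c_1$ and $K$ such that, for each of the four intervals,

$$\mathbb P(\vartheta\in I,\ \hat c\ge c_1,\ |\tau|>K)\to0. \tag{B.4}$$

*Step 2: conditional coverage.* By (3.1),

$$\mathbb E[e^{-\delta^2\Lambda_0/2};\,B(\Lambda_0)\le1/2]\le2e^{-3\delta/2}.$$

Taking $\delta=3/(2u)$ gives

$$\mathbb P(\Lambda_0\le u,\ B(\Lambda_0)\le1/2)\le2e^{-9/(8u)}.$$

On the other hand, $\mathbb P(\Lambda_0\le u)\ge1-\Phi(u^{-1/2})>0$. Therefore $\mathbb P(B(\Lambda_0)>1/2\mid\Lambda_0\le u)\to1$ as $u\downarrow0$.

On the event $\{\Lambda_0\le u,\ B(\Lambda_0)>1/2\}$, the limit of $\hat c$ exceeds $1/(2u)$, and $|Y|\ge|\rho|/(2\sqrt u)-|Z|$. Since $N/L^2\to_d\Lambda_0/s_0^2$, (B.4) proves the claim about conditional coverage.

*Step 3: unconditional $p$-values.* Use $u^{-1/2}=\sqrt{2/\pi}\int_0^\infty e^{-\delta^2u/2}d\delta$ and (3.1) to obtain

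$$\mathbb EY=\rho\sqrt{\frac2\pi}\int_0^\infty\frac{1-\delta^{-1}\tanh\delta}{\cosh\delta}\,d\delta\ne0 .$$

The Gaussian and fixed-count $p$-values converge in distribution to $\Phi(Y)$, which is therefore not uniform. ∎
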